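\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}^{+,b}[0,\infty)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the HJB Characterization of Optimal Reinsurance
for Gerber-Shiu Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preischl and Thonhauser characterized the minimal discounted penalty of a
reinsured Cram\'er-Lundberg process as the unique fixed point of a first-claim
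operator and as the unique solution of a Hamilton-Jacobi-Bellman equation. We
give a short proof for bounded continuous penalties, a compact control set,
premium rates of both signs and retained claims without atoms in $(0,\infty)$.
Excess-of-loss reinsurance is covered as well. The equation is read with
one-sided (Dini) derivatives and a boundary condition at zero. Uniqueness then
holds among all nonnegative bounded continuous functions. Examples show that it
fails if the boundary condition is reduced to an inequality or if the equation
is only required almost everywhere.
\end{abstract}

\section{Introduction and Preliminaries}
\subsection{Motivation}
Dynamic reinsurance is often chosen so as to minimize the probability of ruin,
as in \citet{schmidli2001} and \citet{hipp2003}; see also the books of
\citet{schmidli2008} and \citet{azcue2014}. \citet{pt2018} replaced this
criterion by the discounted penalty function of \citet{gerber1998}. Their
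Theorem~3.5 says that, among positive bounded continuous functions, the value
function is the only fixed point of a first-claim operator $\G$ and the only
solution of the Hamilton-Jacobi-Bellman (HJB) equation. Their proof quotes the
dynamic programming principle and an argument of \citet{cani2017}, couples two
reserve processes to show that $\G$ preserves continuity, and applies Dynkin's
formula and the compensation theorem to a measurably selected feedback control.
The other established route for piecewise deterministic processes is the theory
of viscosity solutions, see \citet{davisfarid1999} and, for a related
reinsurance game, \citet{enzi2025}.

The proof below needs none of these tools. It rests on one observation: the
premium rate takes both signs, so between claims the reserve can be steered to
any nearby level at a cost proportional to the distance. This gives both the
continuity of $\G f$ and the fixed point property. If the term $c(u)f'(x)$ of the
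HJB equation is read as a derivative in the direction $c(u)$, the value function
solves the equation at every point, and uniqueness follows by inspecting a maximum
of the difference of two solutions.

The word ``solution'' has to be made precise in any case. \citet{pt2018} obtain
the equation almost everywhere and impose only $f(0)\le w(0,0)$ at the boundary.
In that class uniqueness is false (Section~\ref{sec:exp}). Their uniqueness
argument uses more: the equation at every point, and a nonnegative optimal premium
rate at zero when $f(0)<w(0,0)$. Our notion of solution includes such functions
(Corollary~\ref{cor}) and requires no differentiability.

Several ingredients are known. The reduction to deterministic control between
jumps is standard, see \citet{davis1993} and, in insurance, \citet{schael1998}.
Steering arguments are applied to the value function in Lemmas~1.1 and~1.3 of
\citet{pt2018}. Solutions defined by Dini derivatives are treated by
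\citet{subbotin1995} and \citet{bardi1997}. Nonsmooth Bellman equations with a
boundary condition were studied by \citet{dempster1996}, and state constraints by
\citet{soner1986}. Our contribution is the short argument that these ideas allow
in the present model, including a sign argument in Lemma~\ref{lem:exist} that
avoids relaxed controls and convexity assumptions.

\subsection{The model}\label{sec:model}
Claims arrive at the jump times $T_1<T_2<\dots$ of a Poisson process $N$ with
intensity $\lambda$. Their heights $Y_i$ are independent copies of a variable $Y$
with a continuous distribution on $(0,\infty)$, and are independent of $N$.
Reinsurance is described by a parameter $u$ in a compact metric space $U$. The net
premium rate $c:U\to\R$ is continuous, and there are parameters $u_+$ (no
reinsurance) and $u_-$ (full reinsurance) with
\[
 c(u_+)>0>c(u_-).
\]
The retained part $r(y,u)\ge0$ of a claim $y$ is monotone in $y$, continuous in
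$u$, and satisfies
\begin{equation}\label{A}
 \Pro\big(r(Y,u)=x\big)=0\qquad\text{for all }x>0,\ u\in U.\tag{A}
\end{equation}
The penalty $w:[0,\infty)^2\to[0,\infty)$ is bounded and continuous, and
$\delta>0$ is the discount rate.

This is the setting of \citet{pt2018}, including the boundedness, compactness and
continuity on which their proofs rely. They write the HJB equation with the
inverse of $r(\cdot,u)$. Invertibility implies \eqref{A}, and \eqref{A} is trivial
for full reinsurance.

The set $\U$ of strategies consists of the $U$-valued processes that are
previsible for the filtration of the claims. Equivalently, on each interval
$(T_n,T_{n+1}]$, with $T_0=0$, a strategy is a Borel function of time and of
$(T_i,Y_i)_{i\le n}$, see \citet{jacod1975}. For $u\in\U$ and $x\ge0$ the reserve
and the time of ruin are
\[
 X_t=x+\int_0^tc(u_s)\,ds-\sum_{i=1}^{N_t}r(Y_i,u_{T_i}),
 \qquad \tau=\inf\{t\ge0:X_t<0\}.
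\]
If a retained claim exceeds the reserve, the penalty is $w(X_{\tau-},|X_\tau|)$.
Any other claim is survived. If the reserve drifts below zero (\emph{smooth
ruin}), the penalty is $w(0,0)$. Let $W$ be the penalty times $e^{-\delta\tau}$,
with $W=0$ if $\tau=\infty$, and put
\[
 \Phi^u(x)=\E_x[W],\qquad V(x)=\inf_{u\in\U}\Phi^u(x).
\]

\begin{remark}
\citet{pt2018} describe ruin as the reserve becoming negative, but display
$X_t\le0$. The strict inequality is the one compatible with continuity at zero.
Otherwise $w\equiv1$ would give $V(0)=1$, while $V\le\lambda/(\lambda+\delta)$ on
$(0,\infty)$.
\end{remark}

Let $\C$ be the complete metric space of nonnegative bounded continuous functions
with the supremum distance. Let $S$ be the event that the first claim arrives
before ruin and is survived. The first-claim operator is
\[
 \G f(x)=\inf_{u\in\U}\E_x\big[e^{-\delta T_1}f(X_{T_1})\one_S+W\one_{S^c}\big],
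 \qquad f\in\C.
\]

\subsection{Properties of the value function}
Put $\kappa=\lambda+\delta$, $q=\E[e^{-\delta T_1}]=\lambda/\kappa<1$ and
$\bar c=\max_U|c|$. For $f\in\C$ define
\[
 \ell_f(x,u)=\lambda\,\E\big[k_f(x,r(Y,u))\big],\qquad
 k_f(x,z)=\begin{cases}f(x-z),&z\le x,\\ w(x,z-x),&z>x.\end{cases}
\]
Clearly
\begin{equation}\label{mono}
 \ell_f-\ell_g\le\lambda\sup(f-g)^+ .
\end{equation}
Up to time $T_1$ a strategy is a deterministic Borel map $a:[0,\infty)\to U$,
which we call a \emph{control}. Its path from $x$ and its exit time are
\[
 x_t=x+\int_0^tc(a_s)\,ds,\qquad\theta=\inf\{t\ge0:x_t<0\}.
\]
Integrating over the law of $(T_1,Y_1)$ shows that the expectation in the
definition of $\G$ equals
\begin{equation}\label{det}
 \G^af(x):=\int_0^\theta e^{-\kappa t}\ell_f(x_t,a_t)\,dt+e^{-\kappa\theta}w(0,0).
\end{equation}
Thus $\G f=\inf_a\G^af$. Splitting the integral at a finite time $h\le\theta$
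gives
\begin{equation}\label{split}
 \G^af(x)=\int_0^he^{-\kappa t}\ell_f(x_t,a_t)\,dt
 +e^{-\kappa h}\,\G^{a_{h+\cdot}}f(x_h).
\end{equation}

\begin{lemma}\label{lem:contr}
$\G$ is a contraction of $\C$ into itself, and every $\G f$ is Lipschitz
continuous.
\end{lemma}
\begin{proof}
With $M=\max\{\|f\|_\infty,\|w\|_\infty\}$ we have $0\le\G^af\le M$ and
$0\le\ell_f\le\lambda M$. Given $x,z\ge0$ and a control $a$, let $\tilde a$ steer
from $x$ to $z$ with $u_+$ or $u_-$ and then follow $a$. The steering takes time at
most $|x-z|/m$, where $m=\min|c(u_\pm)|$. So \eqref{split} yields
\begin{equation}\label{steer}
 \G^{\tilde a}f(x)\le\G^af(z)+L|x-z|,\qquad L=\lambda M/m.
\end{equation}
Taking the infimum over $a$ shows that $\G f$ is $L$-Lipschitz. By \eqref{mono}
and \eqref{det}, $\|\G f-\G g\|_\infty\le q\|f-g\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:fix}
$V$ is the unique fixed point of $\G$ in $\C$. In particular, $V$ is Lipschitz
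continuous.
\end{lemma}
\begin{proof}
Let $v$ be the unique fixed point given by Banach's theorem. A strategy $u$
consists of a control $a$, used up to $T_1$, and a strategy $u'$ for the later
claims, which depends on $(T_1,Y_1)$. Seen from $T_1$, the later claims form an
independent copy of the claim process. Conditioning on $(T_1,Y_1)$ therefore gives
\begin{equation}\label{first}
 \Phi^u(x)-\G^av(x)=\E_x\big[e^{-\delta T_1}(\Phi^{u'}-v)(X_{T_1})\one_S\big].
\end{equation}
Since $v\le\G^av$, the finite number $d=\sup_{x,u}(v(x)-\Phi^u(x))^+$ satisfies
$d\le qd$. Hence $d=0$ and $v\le V$.

Conversely, fix $\eps>0$. At each grid point $z=n\eps$, $n=0,1,\dots$, choose a
control $a$ with $\G^av(z)\le v(z)+\eps$. For $x\in[z,z+\eps)$ let $a^x$ steer to
$z$ and then follow this control. The map $(x,t)\mapsto a^x_t$ is Borel, and by
\eqref{steer} and the Lipschitz continuity of $v$,
\[
 \G^{a^x}v(x)\le v(x)+(1+2L)\eps .
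\]
Let $\Psi(x)$ be the cost of the strategy that starts with $a^x$ and restarts with
$a^{X_{T_n}}$ after each survived claim. By \eqref{first}, the finite number
$d'=\sup(\Psi-v)^+$ satisfies $d'\le(1+2L)\eps+qd'$. Thus
$V\le\Psi\le v+(1+2L)\eps/(1-q)$, and $\eps$ was arbitrary.
\end{proof}

\section{Main Results}
Write $b_f(x,u)=\ell_f(x,u)-\kappa f(x)$. In this notation the HJB equation of
\citet{pt2018} is
\begin{equation}\label{classical}
 \inf_{u\in U}\big\{c(u)f'(x)+b_f(x,u)\big\}=0,\qquad x>0.
\end{equation}
The term $c(u)f'(x)$ is the rate of change of $f$ under the drift $c(u)$. For an
arbitrary $f\in\C$ we interpret it as
\[
 D_uf(x)=\liminf_{h\downarrow0}\frac{f(x+c(u)h)-f(x)}{h}\in[-\infty,\infty].
\]
At zero the insurer either accepts smooth ruin or uses a nonnegative premium rate.
Accordingly we set
\begin{align*}
 \HH f(x)&=\inf_{u\in U}\big\{D_uf(x)+b_f(x,u)\big\},\qquad x>0,\\
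 \HH f(0)&=\min\Big\{w(0,0)-f(0),\
 \inf_{u:\,c(u)\ge0}\big\{D_uf(0)+b_f(0,u)\big\}\Big\}.
\end{align*}
We call $f$ a \emph{solution of the HJB equation} if $\HH f=0$ on $[0,\infty)$.
At every $x>0$ where $f$ is differentiable, $\HH f(x)=0$ is exactly
\eqref{classical}.

\begin{lemma}\label{lem:lsc}
Let $f\in\C$ with $f(0)\le w(0,0)$. Then $b_f$ is lower semicontinuous on
$[0,\infty)\times U$, and continuous in $x$ for each fixed $u$.
\end{lemma}
\begin{proof}
The bounded function $k_f$ is continuous off the diagonal and lower semicontinuous
at $(0,0)$, and $k_f(\cdot,0)=f$ is continuous. By \eqref{A}, the event
$r(Y,u)=x>0$ is null. The first claim now follows from Fatou's lemma and the
second from dominated convergence.
\end{proof}

\begin{lemma}\label{lem:exist}
$V$ is a solution of the HJB equation.
\end{lemma}
\begin{proof}
The constant control $u_-$ shows that $V(0)\le w(0,0)$, so Lemma~\ref{lem:lsc}
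applies to $b:=b_V$. For a control $a$ with $\theta\ge h$ put
\[
 R_h(x,a)=V(x_h)-V(x)+\int_0^hb(x_t,a_t)\,dt .
\]
By \eqref{split} and $\G V=V$, the infimum of $\G^{a'}V(x)$ over the controls $a'$
that agree with $a$ on $[0,h)$ is
\[
 \int_0^he^{-\kappa t}\ell_V(x_t,a_t)\,dt+e^{-\kappa h}V(x_h)
 =V(x)+R_h(x,a)+O(h^2).
\]
The error is uniform in $x$ and $a$, because $\ell_V$ is bounded and $V$ is bounded
and Lipschitz. Since $V(x)=\inf_{a'}\G^{a'}V(x)$, there is a constant $C$ such
that, for small $h$,
\begin{align}
 R_h(x,a)&\ge-Ch^2\quad\text{whenever }\theta\ge h,\label{lower}\\
 \inf_{a:\,\theta\ge h}R_h(x,a)&\le Ch^2
 \quad\text{if }x>0\text{ or }V(0)<w(0,0).\label{upper}
\end{align}
In \eqref{upper}, $x$ is fixed and the controls with $\theta<h$ have been
discarded. For small $h$ there are none if $x>0$, and if $x=0$ they cost at least
$e^{-\kappa h}w(0,0)>V(0)$.

Fix $x$ and consider the finite numbers
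\[
 p_+=\liminf_{y\downarrow x}\frac{V(y)-V(x)}{y-x},\qquad
 p_-=\limsup_{y\uparrow x}\frac{V(y)-V(x)}{y-x},
\]
omitting $p_-$ if $x=0$. Then $D_uV(x)=c(u)p_+$ for $c(u)\ge0$ and
$D_uV(x)=c(u)p_-$ for $c(u)\le0$.

\emph{Step 1: $\HH V(x)\ge0$.} We show more, namely that
\begin{equation}\label{cross}
 c(u)p_\pm+b(x,u)\ge0\qquad\text{for all }u\in U\text{ and both signs.}
\end{equation}
If $c(u)=0$, this is \eqref{lower} for the constant control $u$. Otherwise that
control traverses the segment between $x$ and a nearby $y\ge0$, in one direction or
the other, in time $h=|y-x|/|c(u)|$. Apply \eqref{lower} to this path and divide by
$h$. As $b(\cdot,u)$ is continuous, we get
\[
 c(u)\frac{V(y)-V(x)}{y-x}+b(x,u)\ge-o(1)\qquad(y\to x),
\]
and \eqref{cross} follows.

\emph{Step 2: $\HH V(x)\le0$.} Suppose that $\HH V(x)=\eta>0$. Then \eqref{upper}
applies. Choose $\eps>0$ with $\eps\bar c<\eta$. We have
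\[
 c(u)(p_+-\eps)+b(x,u)>0\qquad\text{for all }u\in U,
\]
by the choice of $\eps$ if $c(u)\ge0$ and by \eqref{cross} if $c(u)<0$. By lower
semicontinuity and compactness, there is $\gamma>0$ such that
$c(u)(p_+-\eps)+b(y,u)\ge\gamma$ for all $u$ and all $y$ near $x$. Moreover,
$V(y)-V(x)\ge(p_+-\eps)(y-x)$ for $y\ge x$ near $x$. Since
$|x_t-x|\le\bar c\,t$, for small $h$ every control with $\theta\ge h$ and
$x_h\ge x$ satisfies
\[
 R_h(x,a)\ge\int_0^h\big(c(a_t)(p_+-\eps)+b(x_t,a_t)\big)\,dt\ge\gamma h .
\]
If $x=0$, there are no other controls with $\theta\ge h$. If $x>0$, the same
argument with the slope $p_-+\eps$ gives such a bound for the controls with
$x_h\le x$. This contradicts \eqref{upper}.
\end{proof}

\section{Uniqueness and Verification}
Comparing two solutions requires neither probability nor regularity of $\ell_f$.

\begin{lemma}\label{lem:comp}
If $f,g\in\C$ satisfy $\HH f\ge0\ge\HH g$ on $[0,\infty)$, then $f\le g$.
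\end{lemma}
\begin{proof}
Suppose that $d=\sup(f-g)>0$. For $\eps>0$ let $x=x(\eps)$ maximize
$f(y)-g(y)-\eps y$ over $y\ge0$. Then $f(x)-g(x)\to d$ as $\eps\to0$, so we may
assume $f(x)>g(x)$. If $x=0$, this gives $g(0)<f(0)\le w(0,0)$, so the first entry
of the minimum defining $\HH g(0)$ is positive. Whether or not $x=0$, we thus have
\[
 \inf_u\big\{D_ug(x)+b_g(x,u)\big\}\le0\le\inf_u\big\{D_uf(x)+b_f(x,u)\big\},
\]
with both infima over the same set of parameters. Maximality of $x$ implies
$D_uf(x)\le D_ug(x)+\eps\bar c$ on this set. Together with \eqref{mono} we obtain
\[
 0\le\eps\bar c+\lambda d-\kappa\big(f(x)-g(x)\big).
\]
Letting $\eps\to0$ gives $0\le-\delta d$, a contradiction.
\end{proof}

Lemmas~\ref{lem:fix}, \ref{lem:exist} and~\ref{lem:comp} together prove the
theorem.

\begin{theorem}\label{main}
Under the assumptions of Section~\ref{sec:model}, the value function $V$ is the
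only fixed point of $\G$ in $\C$, and the only function in $\C$ that solves the HJB
equation $\HH f=0$ on $[0,\infty)$. It is Lipschitz continuous, and hence satisfies
\eqref{classical} almost everywhere.
\end{theorem}

We add the verification statements for solutions with ordinary derivatives. They
cover the functions to which the argument for Lemma~3.2 of \citet{pt2018} applies.

\begin{corollary}\label{cor}
Let $f\in\C$ be locally absolutely continuous on $(0,\infty)$, satisfy
\eqref{classical} almost everywhere, and have $f(0)\le w(0,0)$. Then $f\le V$.
Equality holds in each of the following cases.
\begin{enumerate}
\item[(a)] $f$ is differentiable and satisfies \eqref{classical} at every $x>0$,
and either $f(0)=w(0,0)$, or there are minimizers $u_f(x)$ in \eqref{classical}
that converge, as $x\downarrow0$, to some $\bar u$ with $c(\bar u)\ge0$.
\item[(b)] From every $x$ there is a control $a$ with
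$\frac{d}{dt}f(x_t)+b_f(x_t,a_t)=0$ for almost all $t<\theta$, and with
$\theta=\infty$ unless $f(0)=w(0,0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For each $u$ we have $c(u)f'\ge-b_f(\cdot,u)$ almost everywhere. Taking $u=u_\pm$
shows that $f$ is Lipschitz. Integrating the inequality and using the continuity of
$b_f(\cdot,u)$ gives $\HH f\ge0$ everywhere; for $c(u)=0$ continuity alone
suffices. So $f\le V$ by Lemma~\ref{lem:comp}.

In case (a) it remains to check $\HH f(0)\le0$, which is clear if $f(0)=w(0,0)$.
Otherwise the mean value theorem gives points $\xi_n\to0$ at which $f'$ tends to
the lower right Dini derivative of $f$ at zero. Passing to the limit in
\eqref{classical} along $(\xi_n,u_f(\xi_n))$, Lemma~\ref{lem:lsc} yields
$D_{\bar u}f(0)+b_f(0,\bar u)\le0$.

In case (b), integrating $\frac{d}{dt}\big(e^{-\kappa t}f(x_t)\big)$ over
$[0,\theta)$ gives $f(x)=\G^af(x)\ge\G f(x)$. As $\G$ is monotone,
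$f\ge\G^nf\to V$.
\end{proof}

\section{Examples}
\subsection{Exponential Claims}\label{sec:exp}
We show that neither the boundary condition nor the validity of the equation at
every point can be dropped. Let $\lambda=\delta=1$, let $Y$ be exponential with
mean $1$, and take $U=[0,1]$, $r(y,u)=uy$ and $c(u)=3u-1$. This is the expected
value principle with safety loadings $1$ for the insurer and $2$ for the reinsurer.
Let
\[
 w(x,y)=\omega(\min\{x,1\}),\qquad\omega(x)=2+(2-x)e^x,
\]
so that $w(0,0)=4$.

\emph{The inequality $f(0)\le w(0,0)$ is not enough.} The function $f\equiv0$
satisfies it and solves \eqref{classical} at every $x>0$, with minimizer $u=0$. But
$\HH f(0)=4$, so $f\ne V$.

Requiring strict positivity does not help. Lemmas~\ref{lem:contr}, \ref{lem:fix}
and~\ref{lem:exist} remain true, with the same proofs, if the price $w(0,0)$ of
smooth ruin is lowered to $\alpha\in(0,V(0))$ in the model and in $\HH f(0)$. The
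resulting value function $V_\alpha$ is Lipschitz, solves \eqref{classical} almost
everywhere, and has $V_\alpha(0)\le\alpha<V(0)$. Since
$V_\alpha\ge\alpha V/w(0,0)$, it is positive wherever $V$ is.

\emph{Validity almost everywhere is not enough.} Let $f(x)=(1-x)^+$. For $x>1$
equation \eqref{classical} holds with minimizer $u=0$. For $0\le x<1$ and $u>0$,
direct integration gives
\[
 c(u)f'(x)+b_f(x,u)=e^{-x/u}\big(\omega(x)-\psi(u)\big),\qquad
 \psi(u)=1+u+(2u-x)e^{x/u},
\]
while for $u=0$ the left side equals $x$. With $s=x/u$ we have
$\psi'(u)=1+(2-2s+s^2)e^s>0$, and $\psi(1)=\omega(x)$. So the infimum is zero and is
attained at $u=1$. Hence $\HH f(x)=0$ for all $x\neq1$, including $x=0$. However,
\[
 \HH f(1)\ge\inf_{u\in[0,1]}\big\{(1-3u)^++2e^{-1/u}\big\}>0,
\]
where $e^{-1/0}=0$. Thus $f\ne V$.

\subsection{A Note on Excess-of-Loss Reinsurance}
Let $U=[0,\infty]$ and $r(y,u)=\min\{y,u\}$. This retention is not invertible, and
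\eqref{A} may fail at $u=x$. If the other assumptions of Section~\ref{sec:model}
hold, Theorem~\ref{main} is still true. Indeed, \eqref{A} entered its proof only
through the use of Lemma~\ref{lem:lsc} in Lemma~\ref{lem:exist}, and that step can
be adapted as follows.

The function $b=b_V$ is continuous on $\{u\le x\}$, and its restriction to
$\{u>x\}$ extends continuously to the diagonal. Its lower semicontinuous envelope
$b_*$ therefore equals $b$ off the diagonal, and also at $(0,0)$ because
$V(0)\le w(0,0)$. For $x>0$, $b_*(x,x)$ is the smaller of the two one-sided limits
of $b(x,u)$ as $u\to x$.

Step~1 is unchanged unless $u=x>0$. Letting $u\to x$ gives \eqref{cross} for $b_*$,
and hence for $b$, at all $u$. Since $u\mapsto D_uV(x)$ is continuous, the
hypothesis $D_uV(x)+b(x,u)\ge\eta$ of Step~2 passes to $b_*$ in the same way.
Step~2 then applies with $b_*\le b$ in place of $b$.

\end{document}
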